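# Sharp Acceleration of Nesterov's Method over the Heavy Ball Method in Training Over-Parameterized Neural Networks, in Continuous and Discrete Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum methods are standard tools for training neural networks, and Nesterov's accelerated gradient (NAG) method is often observed to outperform the heavy ball (HB) method. For two-layer ReLU networks, Liu et al. [2024] supported this observation by comparing upper bounds for two high-resolution ODEs. Upper bounds alone cannot order two methods, and the discrete algorithms were left open. We determine the advantage of NAG in both settings.

Let $\lambda_0$ be the least eigenvalue of the neural tangent kernel, $\mu=\lambda_0/2$, and $s$ the step size. We raise the decay exponent of the NAG ODE from less than $0.62\sqrt\mu$ to $2\sqrt\mu+(1-O(\epsilon))\sqrt s\lambda_0$. For the NAG algorithm with the corresponding momentum $\beta$, we obtain the factor $\beta(1-(1-O(\epsilon))s\lambda_0)$ per iteration. Both rates are sharp as the width grows. For $n$ samples they hold at width $\tilde O(n^2/(\epsilon^4\lambda_0^4))$, independently of $s$, in place of $O(n^6/\lambda_0^4)$. Lower bounds for HB then show that NAG is exponentially faster on the same network. For the discrete algorithms, this comparison costs an extra squared condition number in the width.

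## 1 Introduction

Neural networks are usually trained by first-order methods with momentum. The two basic ones are HB [Polyak, 1964] and NAG [Nesterov, 1983]. They differ by a single term, the gradient correction, whose effect is visible in the high-resolution ODEs of Shi et al. [2022].

Liu et al. [2024] studied these ODEs for two-layer ReLU networks of width $\Omega(n^6/(p^3\lambda_0^4))$, where $p$ is the failure probability. They bounded the loss by $O(e^{-(2-\sqrt2)\sqrt\mu t})$ for HB and by $O(e^{-\rho_{NAG}\sqrt\mu t})$ for NAG, with $2-\sqrt2<\rho_{NAG}<0.62$. This does not exclude that HB is the faster method. In fact, both exponents are less than a third of the true ones.

The difficulty is that the true gap is small: relative to the exponent, it has order $\sqrt{s\lambda_0}$. A perturbation argument around the infinite-width dynamics detects it only at a width that diverges as $s\to0$. We avoid this by using the homogeneity of ReLU and by accounting for every switch of an activation. The contributions are as follows.

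- Firstly, we find the sharp rate of the NAG ODE, at a width that is nearly quadratic in $n$ and independent of $s$ (Theorem 2(a),(c)).
- Secondly, we find the sharp rate of the NAG algorithm at the same width (Theorem 2(b),(c)). Liu et al. [2024, Remark 5] proposed the discrete setting as future work.
- Finally, we combine these rates with lower bounds for HB. This proves that NAG is strictly faster at equal hyper-parameters, for the ODEs and for the algorithms (Corollary 1).

## 2 Related Works

### 2.1 Momentum methods

Polyak [1964] obtained the asymptotic exponent $2\sqrt\mu$ for the HB ODE on $C^2$, $\mu$-strongly convex functions. Kassing and Weissmann [2024] extended it to $C^4$ functions with a Polyak–Łojasiewicz inequality. These results linearize at the limit point, where a ReLU loss need not have a Hessian. Shi et al. [2022] and Attouch et al. [2022] gave linear rates for dynamics with gradient correction on strongly convex functions.

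For quadratic losses, the rates in this paper follow from a classical eigenvalue computation. In particular, the factor $\beta(1-s\lambda_0)$ for NAG with a frozen kernel appears in [Liu et al., 2022, Lemma 2]. Our task is to preserve this second-order information for a non-smooth network of finite width.

**Table 1.** Loss decay exponents of the ODEs for two-layer ReLU networks.

| | HB | NAG | Width |
|---|---|---|---|
| Bu et al. [2021], low resolution | $\ge\sqrt\mu$ | $\ge\sqrt\mu$ | $n^6/(p^3\lambda_0^4)$ |
| Liu et al. [2024] | $\ge(2-\sqrt2)\sqrt\mu$ | $\ge\rho_{NAG}\sqrt\mu$ | $n^6/(p^3\lambda_0^4)$ |
| **This work** | $=2\sqrt\mu$ | $\ge2\sqrt\mu+(1-O(\epsilon))\sqrt s\lambda_0$ | $n^2\log^2(8n/p)/(\epsilon^4\lambda_0^4)$ |

### 2.2 Neural Tangent Kernel

The neural tangent kernel (NTK) was introduced by Jacot et al. [2018]. Du et al. [2019] proved global convergence of gradient descent by confining the weights near their initialization, and we follow that scheme. The required width was later reduced, for example by Oymak and Soltanolkotabi [2020] through spectral bounds on the Jacobian. Munteanu et al. [2022] reached width about $n^2/\lambda_0^2$ for gradient descent with a coupled initialization.

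For discrete momentum methods, Wang et al. [2021] treated HB and Liu et al. [2022] treated NAG. Both obtain a rate $1-\Theta(\kappa^{-1/2})$, where $\kappa$ is the condition number, at widths of order at least $n^4\kappa^2/\lambda_0^2$. Liao and Kyrillidis [2023] proved an accelerated rate for NAG on deep networks. These results show acceleration over gradient descent, but they do not separate NAG from HB.

## 3 Preliminary

Vector norms are Euclidean and matrix norms are spectral. The letters $C,c$ and the notation $O(\cdot)$ refer to absolute positive constants, which may change from line to line.

### 3.1 Problem setting

The data satisfy $x_i\in\mathbb R^d$, $\|x_i\|=1$ and $|y_i|\le1$ for $i\in[n]$. For $W=(w_1,\dots,w_m)\in\mathbb R^{md}$ and $\sigma(z)=\max\{z,0\}$, let
$$f_i(W)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x_i),\qquad \Delta=f(W)-y,\qquad \ell=\tfrac12\|\Delta\|^2 .$$
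The initial weights $w_r(0)\sim\mathcal N(0,I)$ and the uniform signs $a_r$ are independent. Only $W$ is trained.

If $\vartheta_{ii'}$ is the angle between $x_i$ and $x_{i'}$, the NTK matrix is
$$H^\infty_{ii'}=\mathbb E\big[x_i^\top x_{i'}\mathbb I\{w^\top x_i\ge0,\ w^\top x_{i'}\ge0\}\big]=\frac{\pi-\vartheta_{ii'}}{2\pi}\cos\vartheta_{ii'} .$$
We assume $\lambda_0=\lambda_{\min}(H^\infty)>0$. Note that $\lambda_0\le1/2$. Put
$$\mu=\frac{\lambda_0}2,\quad \lambda_m=\lambda_{\max}(H^\infty)+\frac{\lambda_0}4,\quad \kappa=\frac{\lambda_m}\mu,\quad \theta=\sqrt{\mu s},\quad \beta=\frac{1-\theta}{1+\theta}.$$

Let $\iota=0$ for HB and $\iota=1$ for NAG. The **algorithms** start from $W_{-1}=W_0=W(0)$ and iterate
$$W_{j+1}=W_j+\beta(W_j-W_{j-1})-s\nabla\ell(W_j)-\iota\beta s\big(\nabla\ell(W_j)-\nabla\ell(W_{j-1})\big),\tag{1}$$
with the convention $\sigma'(0)=1$.

### 3.2 Continuous view of momentum methods

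The high-resolution **ODEs** of (1) are
$$\ddot W+2\sqrt\mu\,\dot W+\iota\sqrt s\,\tfrac{d}{dt}\nabla\ell(W)+(1+\theta)\nabla\ell(W)=0,\qquad \dot W(0)=0.\tag{2}$$
Between activation switches, these are the equations of Liu et al. [2024]. That paper and Bu et al. [2021] discard the jumps at the switches. We keep them, using a first-order form as in Alvarez et al. [2002] and Castera et al. [2021].

Let $\mathcal J(W)$ be the set of $n\times md$ matrices with blocks $m^{-1/2}a_r\chi_{ri}x_i^\top$. Here $\chi_{ri}$ is $1$ if $w_r^\top x_i>0$, is $0$ if $w_r^\top x_i<0$, and is arbitrary in $[0,1]$ otherwise. Every $J\in\mathcal J(W)$ satisfies $f(W)=JW$. We rescale by
$$Z=\sqrt\mu\,W,\qquad M=J/\sqrt\mu,\qquad g=M^\top\Delta .$$

**A common form.** We treat all four dynamics at once.

- For the ODEs, let $\tau=\sqrt\mu t$, $\delta=0$ and $\partial=d/d\tau$.
- For the algorithms, let $\tau=\theta j$, $\delta=\theta$ and $\partial F(\tau)=(F(\tau+\theta)-F(\tau))/\theta$. An integral over $[\tau,\tau')$ then means $\theta$ times the sum over its grid points.

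In both cases write $F_+=F+\delta\,\partial F$. The dynamics become
$$\partial Z=P_+-hg=\gamma P-\bar hg,\qquad \partial P=-bP-kg,\qquad P(0)=hg(0),\tag{3}$$
where $\gamma=1-\delta b$, $\bar h=h+\delta k$, and:

| | $\delta$ | $h$ | $b$ | $k$ | $\gamma$ |
|---|---|---|---|---|---|
| HB ODE | $0$ | $0$ | $2$ | $1+\theta$ | $1$ |
| NAG ODE | $0$ | $\theta$ | $2$ | $1-\theta$ | $1$ |
| HB algorithm | $\theta$ | $0$ | $2/(1+\theta)$ | $1$ | $\beta$ |
| NAG algorithm | $\theta$ | $\theta$ | $2/(1+\theta)$ | $\beta$ | $\beta$ |

A solution of (2) is a locally absolutely continuous pair $(Z,P)$ that satisfies (3) at almost every time, for some $J\in\mathcal J(W)$. This inclusion is upper semicontinuous, has nonempty compact convex values, and grows linearly. Hence global solutions exist [Filippov, 1988, §7]. Our results cover every solution.

An absolutely continuous function has zero derivative almost everywhere on its zero set. Thus $\dot\Delta=J\dot W$ almost everywhere along any absolutely continuous path, for every choice of $J\in\mathcal J(W)$. Differential statements below hold almost everywhere.

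**Over-parameterization.** Fix $p\in(0,1)$ and $0<\epsilon\le c_0$, and let $\Lambda=\log(8n/p)$. We assume
$$m\ge C_0\,\frac{n^2\Lambda^2}{\epsilon^4\lambda_0^4},\tag{4}$$
where $c_0$ is a sufficiently small and $C_0$ a sufficiently large absolute constant. Put
$$R=\frac{\epsilon^2\lambda_0}{100},\qquad \Omega^2=\frac{18\log(2n)}{\lambda_0^2},\qquad \rho^2=\frac R{n\Omega^2}.$$
Call radii $R_1,\dots,R_m\ge0$ *admissible* if $\max_rR_r\le R$ and $\sum_rR_r^2\le m\rho^2$. Almost surely, $\mathcal J(W(0))$ has a single element $J_0$.

**Lemma 1.** *Under (4), the following hold with probability at least $1-p$.*

*(a) $(1-\epsilon)H^\infty\preceq J_0J_0^\top\preceq(1+\epsilon)H^\infty$.*

*(b) $\|\Delta(0)\|^2\le Cn\Lambda$.*

*(c) $\#\{r:|w_r(0)^\top x_i|\le z\}\le C(mz+\Lambda)$ for all $i$ and all $z\ge0$.*

*(d) For all admissible radii, the set $S=\{(r,i):|w_r(0)^\top x_i|\le R_r\}$ satisfies*
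$$\frac1{\sqrt{m\mu}}\sum_{(r,i)\in S}|u_i|\,\|Y_r\|\le2\epsilon\|u\|\|Y\|\qquad(u\in\mathbb R^n,\ Y\in\mathbb R^{md}).\tag{5}$$

Let $\mathcal B$ be the closed convex set of those $W$ whose displacements $\|w_r-w_r(0)\|$ are admissible, and let $M_0=J_0/\sqrt\mu$. By (d),
$$\|M-M_0\|\le2\epsilon\quad\text{whenever }W\in\mathcal B,\ J\in\mathcal J(W).\tag{6}$$
Averaging along a segment shows that, for $W,W'\in\mathcal B$, we have $f(W')-f(W)=\bar M(Z'-Z)$ for a matrix $\bar M$ that also satisfies (6).

## 4 Main results

Throughout, assume (4), and let
$$0<s\le1/\lambda_m\ \text{ for the ODEs},\qquad 0<s\le1/(2\lambda_m)\ \text{ for the algorithms}.$$
All finite-width statements hold on the event of Lemma 1. They therefore hold with probability at least $1-p$, simultaneously for all four dynamics and all these $s$.

The loss oscillates and may vanish at isolated times, so we measure progress by $\bar\ell(t)=\sup_{t'\ge t}\ell(t')$, and likewise in discrete time. Define
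$$\Gamma=\frac{n^{5/2}\sqrt\Lambda}{\lambda_0^2\sqrt m},\qquad \psi(\tau)=\min\{\epsilon\tau,\Gamma\}.$$
Since $\psi$ is bounded, it does not affect asymptotic exponents.

### 4.1 Convergence analysis of HB

We start with the baseline against which NAG is compared.

**Theorem 1.** *The HB ODE and the HB algorithm satisfy, respectively,*
$$\bar\ell(t)=\ell(0)\,e^{-2\sqrt\mu t}\exp\Big(O\big(1+\psi(\sqrt\mu t)\big)\Big),$$
$$\bar\ell(j)=\ell(0)\,\beta^j\exp\Big(O\big(1+\psi(\theta j)+\epsilon\sqrt\kappa\,s\lambda_0j\big)\Big).$$

**Remark 1.** These estimates are two-sided. The comparison with NAG uses the lower bounds.

The proofs of Theorem 1 and of Theorem 2 below rest on three lemmas, each valid for all four dynamics.

1. A rough energy estimate confines the trajectory and shows that it converges.
2. Around the limit point, the loss satisfies Euler's identity up to an integrable relative error.
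3. Lyapunov functions centered at the limit point then give the precise rate.

Let $\nu_1\le\dots\le\nu_n$ be the singular values of $M_0$. Let $u_l$ and $v_l$ be the coordinates of $\Delta$ and $P$ along the $l$-th left and right singular vectors. The subscripts $\perp$ and $\parallel$ denote the projections onto $\ker M_0$ and its orthogonal complement. With $K=\sqrt{n/(m\mu)}$, define
$$q_l=ku_l^2+\Big(\frac b{\nu_l}-\bar h\nu_l\Big)u_lv_l+\gamma v_l^2,\qquad q=\sum_lq_l,\qquad \hat q=\sum_l\nu_l^2q_l,$$
$$N(P)=\max\Big\{\|P_\perp\|,\ 10^{-4}K^{-1}\max_r\|P_r\|\Big\},\qquad E=q+N(P)^2 .$$

**Lemma 2.** *We have $\|\Delta\|^2+\|P\|^2\le CE$, $E(0)\le C\ell(0)$ and $\partial E\le-E$. The weights stay in $\mathcal B$, and $Z$ converges to a point $Z^\infty$ of zero loss. The vector $U=Z-Z^\infty$ satisfies $\|U\|\le C\sqrt E$ and $\|U_r\|\le CK\sqrt E$. The total path lengths $R_r$ of the weights $w_r$ are admissible, and $R_r\le Cn\sqrt{\Lambda/m}/\lambda_0$.*

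**Lemma 3.** *Let $\mathcal D=\langle U,g\rangle-\|\Delta\|^2$ and $\phi=|\mathcal D|/E$, with $\phi=0$ where $E=0$. Then $\phi\le C\epsilon$ and $\int_0^\infty\phi\le C\Gamma$. In particular, $\int_0^\tau\phi\le C\psi(\tau)$.*

**Lemma 4.** *There are functions $V^\pm=q+O(\epsilon E)$, locally absolutely continuous in the ODE case, such that*
$$\pm\big(\partial V^\pm+bV^\pm+\gamma h\hat q\big)\le C\epsilon\bar h\sqrt{E(E+\hat q)}+C\phi E.\tag{7}$$

Euler-type inequalities at a minimizer are a known source of improved rates for inertial ODEs [Aujol et al., 2019]. Lemma 3 supplies the version needed for ReLU networks. All proofs are in the supplementary materials.

### 4.2 Convergence analysis of NAG

**Theorem 2.** *(a) The NAG ODE satisfies*
$$\bar\ell(t)\le C\ell(0)\exp\Big(-\big[2\sqrt\mu+(1-C\epsilon)\sqrt s\lambda_0\big]t+C\psi(\sqrt\mu t)\Big).$$
*(b) The NAG algorithm satisfies*
$$\bar\ell(j)\le C\ell(0)\,\big[\beta(1-s\lambda_0)\big]^j\exp\big(C\epsilon s\lambda_0j+C\psi(\theta j)\big).$$
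*(c) Both rates are sharp. For fixed data and fixed $s$, as $m\to\infty$,*
$$\liminf_{t\to\infty}\frac{-\log\ell(t)}t\longrightarrow2\sqrt\mu+\sqrt s\lambda_0,\qquad \limsup_{j\to\infty}\ell(j)^{1/j}\longrightarrow\beta(1-s\lambda_0)$$
*in probability. The first limit is uniform over solutions.*

Combining Theorems 1 and 2 with $1-s\lambda_0\le e^{-s\lambda_0}$ and $\kappa\ge1$ gives the separation.

**Corollary 1.** *Run both methods from the same initialization with the same $s$. The ODEs and the algorithms satisfy, respectively,*
$$\bar\ell_{NAG}(t)\le Ce^{C\Gamma}e^{-(1-C\epsilon)\sqrt s\lambda_0t}\,\bar\ell_{HB}(t),$$
$$\bar\ell_{NAG}(j)\le Ce^{C\Gamma}e^{-(1-C\epsilon\sqrt\kappa)s\lambda_0j}\,\bar\ell_{HB}(j).$$
*Thus NAG is exponentially faster than HB for every allowed step size, once $m\ge Cn^2\Lambda^2/\lambda_0^4$ for the ODEs and $m\ge Cn^2\kappa^2\Lambda^2/\lambda_0^4$ for the algorithms.*

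**Remark 2.** Since $\psi(\tau)\le\epsilon\tau$, both ODEs obey $\ell(t)\le C\ell(0)e^{-(2-C\epsilon)\sqrt\mu t}$ at all times. The improvement over Liu et al. [2024] is therefore non-asymptotic. At the width assumed in that paper, $\Gamma=O(1)$, so the prefactors above are absolute constants.

**Remark 3.** The gradient correction enters (7) through the damping term $\gamma h\hat q$. A direct perturbation argument has an error of order $\epsilon E$, which can exceed this term when $s$ is small. In (7), the non-integrable error carries the factor $\bar h\le2\theta$. This is why the width does not depend on $s$.

## 5 Conclusion and Future Work

For wide two-layer ReLU networks, the gradient correction adds $\sqrt s\lambda_0$ to the decay exponent of the ODE and contributes a factor $1-s\lambda_0$ per iteration of the algorithm. Up to a small relative error, this gain is present at a width independent of the step size.

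The comparison uses the common hyper-parameters of (1) and (2). It does not rank separately tuned methods. We do not know whether the factor $\kappa^2$ in the discrete separation is necessary, and we do not claim that (4) is optimal. Deep networks and stochastic gradients are natural next cases.

## A Supplementary materials

### A.1 Proof of Lemma 1

We use the matrix Chernoff inequality [Tropp, 2012] in the following form. Let $A_1,\dots,A_m$ be i.i.d. $n\times n$ matrices with $0\preceq A_r\preceq LI$, let $\bar A$ be their average, and let $0<\eta\le1$.

- If $\mathbb EA_1\preceq aI$, then $\bar A\preceq(1+\eta)aI$, except with probability $ne^{-\eta^2ma/(3L)}$.
- If $\mathbb EA_1\succeq aI$, then $\bar A\succeq(1-\eta)aI$, with the same exceptional probability.

We show that each part of the lemma fails with probability at most $p/4$.

**(a)** The matrix $J_0J_0^\top$ is an average of $m$ i.i.d. positive semidefinite matrices with mean $H^\infty$ and trace at most $n$. Conjugate by $(H^\infty)^{-1/2}$ and take $L=n/\lambda_0$, $a=1$, $\eta=\epsilon$.

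**(b)** For a standard Gaussian $z$, we have $\mathbb Ee^{ta_r\sigma(z)}\le\mathbb E\cosh(tz)=e^{t^2/2}$. Hence $|f_i(W(0))|>\sqrt{2\Lambda}$ has probability at most $2e^{-\Lambda}=p/(4n)$.

**(c)** For $z=2^j\Lambda/m$, the count is binomial with mean at most $2^j\Lambda$. It exceeds $6\cdot2^j\Lambda$ with probability at most $2^{-6\cdot2^j\Lambda}$. Sum over $i$ and $j\ge0$, and use monotonicity in $z$.

**(d)** Testing $H^\infty$ on a difference of two coordinate vectors gives $\lambda_0\le\frac12-H^\infty_{ii'}\le\vartheta_{ii'}$ for $i\ne i'$. So, for each $i$, at most one $i'$ has $\vartheta_{ii'}>\pi-\lambda_0/2$. Every other $i'\ne i$ has $\sin\vartheta_{ii'}\ge\lambda_0/3$.

For $0<\alpha\le R$, let $\omega\sim\mathcal N(0,\alpha^{-2})$. Its density is at most $\alpha/\sqrt{2\pi}$. Define the real function
$$\Psi_\alpha(z)=\mathbb E\big[e^{\mathrm i\omega z}\mathbb I\{|\omega|>\Omega\}\big].$$
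Then $|\Psi_\alpha|\le1$, and
$$\mathbb I\{|z|\le\alpha\}\le\sqrt e\,e^{-z^2/(2\alpha^2)}\le\sqrt e\,\big(\Psi_\alpha(z)+\alpha\Omega\big).\tag{8}$$
Let $w\sim\mathcal N(0,I)$ and $\vartheta=\vartheta_{ii'}$, and let $\omega'$ be an independent copy of $\omega$. Then
$$\mathbb E\,\Psi_\alpha(w^\top x_i)\Psi_\alpha(w^\top x_{i'})=\mathbb E\Big[\mathbb I\{|\omega|,|\omega'|>\Omega\}\,e^{-(\omega'+\omega\cos\vartheta)^2/2}\,e^{-\omega^2\sin^2\vartheta/2}\Big].$$
This quantity is nonnegative. Integrating over $\omega'$ and then over $\omega$ bounds it by
$$\min\Big\{\alpha,\ \frac{\alpha^2}{\sin\vartheta}e^{-\Omega^2\sin^2\vartheta/2}\Big\},$$
which is at most $\alpha/n$ when $\sin\vartheta\ge\lambda_0/3$. By row sums, the vector $\xi_\alpha(w)=(\Psi_\alpha(w^\top x_i))_i$ satisfies $\|\mathbb E\xi_\alpha\xi_\alpha^\top\|\le3\alpha$.

Let $\alpha$ range over $R,R/2,R/4,\dots$, ending with the first value that is at most $\rho$. There are at most $C\log(2n/\lambda_0)$ such scales. The matrices
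$$A_r=\sum_\alpha\xi_\alpha(w_r(0))\xi_\alpha(w_r(0))^\top$$
satisfy $\|\mathbb EA_r\|\le6R$ and $\|A_r\|\le Cn\log(2n/\lambda_0)$. By (4) and matrix Chernoff, $\|\bar A\|\le12R$, except with probability $p/4$.

Given admissible radii, let $\alpha_r$ be the smallest scale with $\alpha_r\ge R_r$. Then $\alpha_r^2\le4R_r^2+\rho^2$, so $\sum_r\alpha_r^2\le5m\rho^2$. By (8),
$$\frac1m\sum_r\Big(\sum_{i:(r,i)\in S}|u_i|\Big)^2\le2e\big(\|\bar A\|+5n\Omega^2\rho^2\big)\|u\|^2\le34eR\|u\|^2\le\epsilon^2\lambda_0\|u\|^2 .$$
The Cauchy–Schwarz inequality in $r$ gives (5). ∎

### A.2 Proof of Lemma 2

**Positivity of $q_l$.** By Lemma 1(a),
$$\nu_l^2\ge2(1-\epsilon),\qquad \theta^2\nu_l^2\le(1+\epsilon)s\lambda_m .$$
Also $\theta^2\le\frac25s\lambda_m$, because $\lambda_m\ge5\lambda_0/4$. Hence, in all four cases,
$$1.38\le b\le2,\qquad 0.38\le\gamma\le1,\qquad \tfrac13\le k\le2,\qquad \gamma(b-2\theta)\ge0.18,\qquad \bar h\le2\theta,\qquad \theta\|M_0\|\le2.\tag{9}$$
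Writing $\nu=\nu_l$, the quantity $4k\gamma-(b/\nu-\bar h\nu)^2$ equals, in the order of the table,
$$4(1+\theta)-\frac4{\nu^2},\qquad 4-\frac4{\nu^2}-\theta^2\nu^2,\qquad 2b-\frac{b^2}{\nu^2}-\theta^2\nu^2,\qquad b^2\Big(1-\frac1{\nu^2}\Big)(1-\theta^2\nu^2).$$
Each is at least $0.4$ for small $\epsilon$. So the form $q_l$ has determinant at least $0.1$ and trace at most $3$, which gives
$$\tfrac1{30}(u_l^2+v_l^2)\le q_l\le3(u_l^2+v_l^2).\tag{10}$$
In particular, $\|\Delta\|^2+\|P\|^2\le30E$.

**Decay inside $\mathcal B$.** Suppose $W\in\mathcal B$. Then $g=M_0^\top\Delta+O(\epsilon\|\Delta\|)$ and $\|g_\perp\|\le2\epsilon\|\Delta\|$ by (6). Also $\|g_r\|\le K\|\Delta\|$. Hence
$$N(g)\le10^{-4}\|\Delta\|,\qquad \|\partial Z\|\le C(\|\Delta\|+\|P\|)\le C\sqrt E,\qquad \|\partial Z_r\|\le CK\sqrt E.\tag{11}$$
Since $P(0)=hg(0)$, we also get $E(0)\le C\ell(0)$.

Suppose in addition that $W_+\in\mathcal B$. Then $\partial\Delta=M_0\partial Z+O(\epsilon\|\partial Z\|)$. Up to an error of total norm $C\epsilon(\|\Delta\|+\|P\|)$, the pairs $\zeta_l=(u_l,v_l)^\top$ and the vector $P_\perp$ therefore obey
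$$\partial\zeta_l=T_l\zeta_l,\qquad T_l=\begin{pmatrix}-\bar h\nu_l^2&\gamma\nu_l\\-k\nu_l&-b\end{pmatrix},\qquad \partial P_\perp=-bP_\perp .\tag{12}$$
Observe that $\nu_lq_l=\det[T_l\zeta_l,\zeta_l]$. Applying to $\zeta_l$ a matrix that commutes with $T_l$, such as $e^{\tau T_l}$ or $I+\theta T_l$, multiplies $q_l$ by the determinant of that matrix. Moreover,
$$\operatorname{tr}T_l+\delta\det T_l=-(b+\gamma h\nu_l^2),\qquad \|I+\delta T_l\|\le C .$$
So every index set $\mathcal I\subseteq[n]$ satisfies
$$\partial\sum_{l\in\mathcal I}q_l=-\sum_{l\in\mathcal I}(b+\gamma h\nu_l^2)q_l+O\big(\epsilon(\|\Delta\|^2+\|P\|^2)\big).\tag{13}$$
Write $N=N(P)$. Since $N(\cdot)$ is a norm, (3) and (11) give $\partial N\le-bN+2\cdot10^{-4}\|\Delta\|$. With (10), this yields
$$\partial(N^2)\le-b(1+\gamma)N^2+E/100.\tag{14}$$
Adding (13) for $\mathcal I=[n]$ and (14) gives $\partial E\le-E$. Thus $E(\tau')\le e^{-(\tau'-\tau)}E(\tau)$ for $\tau'\ge\tau$, as long as the weights remain in $\mathcal B$.

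**Confinement.** Integrate (11), and use Minkowski's inequality and Lemma 1(b). Up to the first exit from $\mathcal B$, the path lengths $R_r=\mu^{-1/2}\int\|\partial Z_r\|$ satisfy
$$R_r\le\frac{Cn\sqrt\Lambda}{\lambda_0\sqrt m}\le\frac R2,\qquad \sum_rR_r^2\le\frac1\mu\Big(\int\|\partial Z\|\Big)^2\le\frac{Cn\Lambda}{\lambda_0}\le\frac{m\rho^2}4 .$$
The last inequality in each chain uses (4). In discrete time these bounds include the exiting step, because (11) needs only the current iterate to lie in $\mathcal B$. So no exit occurs. The remaining claims follow by integrating (11) over $[\tau,\infty)$. ∎

From now on, $S$ is the set of Lemma 1(d) for the total path lengths. For a pair outside $S$, the number $z_{ri}=Z_r^\top x_i$ keeps one strict sign at all times and in the limit. By Lemma 1(c),
$$\#S\le Cn^2\sqrt{m\Lambda}/\lambda_0.\tag{15}$$

### A.3 Proof of Lemma 3

We have $\mathcal D=\langle\Delta,MU-\Delta\rangle$. Since $\Delta=\bar MU$ for a matrix $\bar M$ satisfying (6), it follows that $|\mathcal D|\le4\epsilon\|\Delta\|\|U\|\le C\epsilon E$.

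For the integral bound, use $f(W)=MZ$ and the fact that the loss vanishes at $Z^\infty$. With $z_{ri}^\infty=(Z_r^\infty)^\top x_i$, they give
$$(MU-\Delta)_i=\frac1{\sqrt{m\mu}}\sum_ra_r\big(\sigma(z_{ri}^\infty)-\chi_{ri}z_{ri}^\infty\big).$$
Each summand has absolute value at most $|z_{ri}^\infty|$, and it vanishes when $z_{ri}$ and $z_{ri}^\infty$ have the same strict sign. Let $\varrho=CK\sqrt E$ be the bound on $\max_r\|U_r\|$ from Lemma 2. Only pairs in $S$ with $|z_{ri}^\infty|\le\varrho$ contribute. Hence
$$\phi\le\frac{CK}{\sqrt{m\mu}}\sum_{(r,i)\in S}\frac{|z_{ri}^\infty|}\varrho\,\mathbb I\{|z_{ri}^\infty|\le\varrho\}.$$
Fix $z>0$. If $\varrho(\tau')\ge z$, then $z/\varrho(\tau)\le e^{-(\tau'-\tau)/2}$ for all $\tau\le\tau'$. So each summand has integral at most $C$, however small $|z_{ri}^\infty|$ is. By (15),
$$\int_0^\infty\phi\le\frac{C\sqrt n}{m\mu}\,\#S\le C\Gamma .\qquad∎$$

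### A.4 Proof of Lemma 4

Put $G=E+\hat q$ and $Y=\partial Z$, and define
$$V=k\|\Delta\|^2+\gamma\|P\|^2+b\langle U,P\rangle-\bar h\langle\Delta,M_0P\rangle .$$

**Step 1: $V=q+O(\epsilon E)$.** Let $B$ be the pseudoinverse of $M_0$, so that $\|B\|\le1$. Then
$$V-q=b\langle U_\parallel-B\Delta,P_\parallel\rangle+\langle(bU+\gamma P)_\perp,P_\perp\rangle .$$
In the first term, $U_\parallel-B\Delta=B(M_0-\bar M)U=O(\epsilon\sqrt E)$. For the second, (3) gives $\partial(bU+\gamma P)=-(b\bar h+\gamma k)g$. Since $bU+\gamma P\to0$,
$$\|(bU+\gamma P)_\perp\|\le C\int_\tau^\infty\|g_\perp\|\le C\epsilon\sqrt E .$$

**Step 2: an exact identity.** Let $\mathcal X=\langle\Delta,\partial\Delta-MY\rangle$. For the ODEs, $\mathcal X=0$. The product rule $\partial\langle F,F'\rangle=\langle\partial F,F'_+\rangle+\langle F,\partial F'\rangle$ gives
$$\begin{aligned}
(\partial+b)\|\Delta\|^2&=2\langle g,Y\rangle+2\mathcal X+\delta\|\partial\Delta\|^2+b\|\Delta\|^2,\\
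(\partial+b)\|P\|^2&=-b\gamma\|P\|^2-2k\gamma\langle g,P\rangle+\delta k^2\|g\|^2,\\
(\partial+b)\langle U,P\rangle&=\langle Y,P_+\rangle-k\langle U,g\rangle,\\
(\partial+b)\langle\Delta,M_0P\rangle&=\langle\partial\Delta,M_0P_+\rangle-k\langle M_0^\top\Delta,g\rangle .
\end{aligned}$$
Insert $Y=\gamma P-\bar hg$ and $P_+=\gamma P-\delta kg$. The terms in $\|P\|^2$ cancel, and
$$\partial V+bV=2k\mathcal X-bk\mathcal D+\mathcal R,\tag{16}$$
where
$$\begin{aligned}\mathcal R={}&-b\gamma h\langle g,P\rangle+\big(\gamma\delta k^2-(1+\gamma)k\bar h\big)\|g\|^2+k\delta\|\partial\Delta\|^2\\&-\bar h\langle\partial\Delta,M_0P_+\rangle+k\bar h\langle M_0^\top\Delta,g\rangle .\end{aligned}$$

Every coefficient in $\mathcal R$ is $O(\bar h)$. By (9), (10) and (12), each of the vectors $P$, $g$, $\partial\Delta$, $M_0P_+$ and $M_0^\top\Delta$ has norm at most $C\sqrt G$. Each changes by at most $C\epsilon\sqrt E$ when all Jacobians are replaced by $M_0$ and $(\Delta,P)$ is kept fixed.

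After this replacement, the $l$-th coordinates of $g$, $\partial\Delta$ and $M_0P_+$ are
$$\nu_lu_l,\qquad \nu_l(\gamma v_l-\bar h\nu_lu_l),\qquad \nu_l(\gamma v_l-\delta k\nu_lu_l).$$
Using $\bar h-\delta k=h$, the coefficients of $u_l^2$, $u_lv_l$ and $v_l^2$ in $\mathcal R$ become $-\gamma h\nu_l^2$ times $k$, $b/\nu_l-\bar h\nu_l$ and $\gamma$, respectively. Therefore
$$\mathcal R=-\gamma h\hat q+O\big(\epsilon\bar h\sqrt{EG}\big).\tag{17}$$
For the ODEs, the lemma follows with $V^\pm=V$.

**Step 3: activation switches in discrete time.** The term $\mathcal X$ can be of order $\epsilon E$, which is too large. However, a neuron must reverse its motion before it crosses the same hyperplane again. We record this in a potential, by analogy with the interaction potential of Glimm [1965].

Here $\chi_{ri}=\mathbb I\{z_{ri}\ge0\}$. Let $c_{ri}=Y_r^\top x_i$, and let $I_{ri}$ be the indicator that $\chi_{ri}$ changes in the current step. Only pairs in $S$ can switch, so
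$$|\mathcal X|\le\frac1{\sqrt{m\mu}}\sum_{(r,i)\in S}|\Delta_i|\,|c_{ri}|\,I_{ri}.\tag{18}$$
Define the speed of approach to the hyperplane, and its weighted total, by
$$Q_{ri}=\sigma\big((1-2\chi_{ri})c_{ri}\big),\qquad Q=\frac1{\sqrt{m\mu}}\sum_{(r,i)\in S}|\Delta_i|\,Q_{ri}.$$
By (5), $0\le Q\le C\epsilon E$.

If $I_{ri}=1$, then $Q_{ri}=|c_{ri}|$ and $\sigma((1-2\chi_{ri,+})c_{ri})=0$. Since $\sigma$ is 1-Lipschitz, in every case
$$Q_{ri,+}\le Q_{ri}-|c_{ri}|I_{ri}+|c_{ri,+}-c_{ri}| .$$
Multiply by $|\Delta_i|$, sum over $S$, and account for the change in the weights $|\Delta_i|$. By (5) and (18),
$$Q_+-Q\le-|\mathcal X|+2\epsilon\|\Delta\|\,\|Y_+-Y\|+2\epsilon\theta\|\partial\Delta\|\,\|Y_+\| .$$
We have $\|Y_+\|\le C\sqrt E$ and
$$\|g_+\|\le\|M_0^\top\Delta\|+\theta\|M_0\|\|\partial\Delta\|+2\epsilon\|\Delta_+\|\le C\sqrt G .$$
Hence $Y_+-Y=\gamma\theta\,\partial P-\bar h(g_+-g)$ has norm at most $C\theta\sqrt G$. Since $\partial(\theta Q)=Q_+-Q$, it follows that
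$$(\partial+b)(\theta Q)\le-|\mathcal X|+C\epsilon\theta\sqrt{EG}.$$
For both algorithms, $\theta\le\bar h$. Together with (16) and (17), this proves (7) for $V^\pm=V\pm2k\theta Q$. ∎

### A.5 Proof of Theorem 1

Here $h=0$, $\bar h=\delta$ and $P(0)=0$. By (13) and (14),
$$\partial(q-N^2)\ge-bq+b(1+\gamma)N^2-\tfrac1{50}E\ge-\big(b+\tfrac1{50}\big)(q-N^2).$$
Since $N(0)=0$ and $\delta(b+\frac1{50})<1$, we get $q\ge N^2$ at all times. Hence $q$, $E$, $V^+$ and $V^-$ agree up to absolute factors. At time zero they are comparable to $\ell(0)$.

Because $\hat q\le2\kappa q$, Lemma 4 gives
$$\pm(\partial V^\pm+bV^\pm)\le C\big(\epsilon\delta\sqrt\kappa+\phi\big)V^\pm .$$
The coefficient on the right is $O(\epsilon)$, since $\delta\sqrt\kappa\le1$. Integrate in continuous time, or multiply the one-step factors in discrete time, and apply Lemma 3. This proves both claims with $E$ in place of $\bar\ell$.

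It remains to compare $E$ with $\bar\ell$. As $E$ is nonincreasing, $\bar\ell\le CE$. For the converse, let $D=\sup_{\tau'\ge\tau}\|\Delta(\tau')\|$. Since $\partial Z=P_+$ and $\|MB\|\le2$,
$$\partial\langle B\Delta,P\rangle=\langle B\,\partial\Delta,P_+\rangle-\langle B\Delta,bP+kg\rangle=\|(P_+)_\parallel\|^2+O\big(\epsilon E+\|\Delta\|\sqrt E\big).$$
Integrate over $[\tau,\infty)$, using the decay of $E$. Together with $\int_\tau^\infty\|\Delta_+\|^2\le CD\sqrt{E(\tau)}$ and (10), this gives
$$\int_\tau^\infty q_+\le C\epsilon E(\tau)+CD\sqrt{E(\tau)} .$$
On the other hand, (13) gives $\partial q\ge-(b+\frac1{50})q$, so the left side is at least $cE(\tau)$. For small $\epsilon$, we conclude that $E(\tau)\le CD^2=2C\bar\ell$. ∎

### A.6 Proof of Theorem 2

**(a) and (b).** Here $h=\theta$. Put $b_*=b+2\gamma\theta$. We have $\sqrt{E(E+\hat q)}\le E+\hat q$, $\hat q\ge2(1-\epsilon)q$ and $q=V^++O(\epsilon E)$. So Lemma 4 gives
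$$\partial V^+\le-bV^+-(\gamma-C\epsilon)\theta\hat q+C(\epsilon\theta+\phi)E\le-b_*V^++C(\epsilon\theta+\phi)E .$$
Let $\Phi=\max\{V^+,N^2\}$. Then $E/3\le\Phi\le2E$. With (14), we obtain
$$\partial V^+\le-b_*V^++C(\epsilon\theta+\phi)\Phi,\qquad \partial(N^2)\le-b(1+\gamma)N^2+0.03\,\Phi .$$
By (9), $b(1+\gamma)-0.03\ge b_*$. Consequently,
$$\partial\Phi\le\big(-b_*+C(\epsilon\theta+\phi)\big)\Phi.\tag{19}$$
In continuous time, (19) holds because $\partial\Phi$ agrees almost everywhere with the derivative of an entry attaining the maximum. In discrete time, it follows by bounding both entries at the next step, using
$$1-\theta b_*=\beta(1-s\lambda_0)\ge\tfrac15,\qquad 1-\theta b(1+\gamma)=\beta^2>0 .$$
Now integrate (19), or multiply the one-step factors, and apply Lemma 3. Since $\bar\ell\le CE\le C\Phi$ and $\Phi(0)\le C\ell(0)$, both claims follow from $2\theta\sqrt\mu=\sqrt s\lambda_0$ and $2\theta^2=s\lambda_0$.

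**(c).** Take $p=1/m$, and let $\epsilon=\epsilon_m\to0$ give equality in (4). Parts (a) and (b) give one direction of each limit.

For the other direction, let $n_0$ be the multiplicity of $\lambda_0$ in $H^\infty$, and put
$$X_1=\sum_{l\le n_0}q_l,\qquad X_2=\sum_{l>n_0}q_l+\|P_\perp\|^2 .$$
By Lemma 1(a), $\nu_l^2\le2(1+\epsilon)$ for $l\le n_0$. For large $m$, the remaining $\nu_l^2$ exceed $2$ by an amount independent of $m$. By (9), (12) and (13), there is therefore $\eta>0$, independent of $m$, such that
$$\partial X_1\ge-b_*X_1-C\epsilon(X_1+X_2),\qquad \partial X_2\le-(b_*+\eta)X_2+C\epsilon(X_1+X_2).$$
For large $m$, the function $X=X_1-\sqrt\epsilon X_2$ thus satisfies
$$\partial X\ge-(b_*+2C\epsilon)X_1+\big(b_*+\eta-2C\sqrt\epsilon\big)\sqrt\epsilon X_2\ge-(b_*+2C\epsilon)X.\tag{20}$$

We claim that $X(0)>0$ with probability tending to one. Let $\xi$ be a unit eigenvector of $H^\infty$ for $\lambda_0$, and let $F(w)=\sum_i\xi_i\sigma(w^\top x_i)$. Since $\mathbb E\|\nabla F\|^2=\lambda_0>0$, we have $\mathbb EF^2>0$. By the central limit theorem, $\Delta(0)$ converges in law, and the limit of $\xi^\top\Delta(0)$ is a nondegenerate Gaussian. The projection onto the lowest $n_0$ eigenvectors of $J_0J_0^\top$ converges in probability to the corresponding projection for $H^\infty$. By (10), $X_1(0)$ is therefore bounded away from zero in probability. Meanwhile $X_2(0)\le C\ell(0)$ is bounded in probability. This proves the claim.

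On this event, (20) shows that $\|\Delta\|^2+\|P\|^2$ is bounded below by a positive solution $\tilde X$ of $\partial\tilde X=-(b_*+2C\epsilon)\tilde X$. Suppose that $\ell$ decayed with a strictly larger exponent than $\tilde X$. We have
$$\partial\|P\|\le-b\|P\|+k(\|M_0\|+1)\|\Delta\|,\qquad b(1+\gamma)>b_*+2C\epsilon .$$
By variation of constants, $\|P\|^2$ would then also decay with a strictly larger exponent than $\tilde X$, which is a contradiction. So the exponent of $\ell$ is at most that of $\tilde X$. Letting $m\to\infty$ proves (c). ∎
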